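# What Can a Projection Learn? Universality and a Width Threshold for Projection Adaptation of Two-layer Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection adaptation fits a pre-trained network to a new task by projecting its input orthogonally onto a subspace. It is usually understood as the removal of irrelevant features. We ask which tasks it can reach, and show that it can also create features. For a two-layer ReLU network on Gaussian inputs, a projection and a second-layer update approximate every bounded-norm network whose width is small compared with the stable rank of the pre-trained first layer. We then freeze the second layer up to a scalar and locate the limit of this phenomenon. Let the pre-trained network be random, with input dimension $d$ and width $m$, and let the target have width $k\ll m$. If $mk\ll d^2$, a projection still reaches every such target. If $mk\gg(d\log d)^2$ and $k=d^\kappa$, then for regular targets the best projection, of any rank, has the same error as truncating the Hermite expansion at degree $1+1/\kappa$. For an explicit target, widening the pre-trained network across this threshold lowers the best attainable correlation from one to zero.

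## 1 Introduction

Low-Rank Adaptation (Hu et al., 2022, LoRA) specializes a pre-trained model by adding low-rank matrices to its weights. A more conservative operation is to project a subspace out of a representation or a weight matrix. This is the basis of nullspace concept erasure (Ravfogel et al., 2020) and of rank pruning (Sharma et al., 2024).

The paper *Consistent Low-Rank Adaptation of Two-layer Neural Networks* (Anonymous, n.d.) turns this operation into a statistical model. Its *projection adaptation assumption* states that the target is the pre-trained network, with an updated second layer, applied to an orthogonal projection of the input. That paper builds a closed-form estimator from Stein's identity under this assumption, and leaves its scope open. The assumption appears to say that the pre-trained model already contains every feature the new task needs. We ask whether it does say this. Which functions can be obtained from a given network by projecting its input?

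Expressive power has been studied for other ways of adapting a frozen network, including additive low-rank updates (Zeng & Lee, 2024), weight pruning (Malach et al., 2020) and normalization parameters (Giannou et al., 2023). Each of these has parameters attached to individual weights or neurons, whereas a projection acts on all neurons at once. The closest result we know is due to Englert & Lazić (2022). They show that a translation of the input makes a random two-layer network with $m\le d$ solve certain two-cluster classification tasks. We know of no universality theorem or lower bound for projections.

We find two regimes. In the first, a slight tilt of the subspace rewrites a group of neurons completely. In the second, the remaining neurons drown out that group, and only low-degree structure can be fitted. The resulting staircase resembles the one found by Ghorbani et al. (2021) for linearized networks. Their bounds concern linear spaces of functions, while ours concerns the global optimum over a nonlinear family. Our contributions are the following:

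1. **Universality of the model**: for any first layer with comparable row norms and stable rank of order $\rho$, every target of width $k$ satisfies the projection adaptation model up to squared error $O(k/\rho)$.

2. **Universality with frozen weights**: if the second layer consists of frozen random signs, a projection and one scalar suffice whenever $mk\ll\rho^2$.

3. **A sharp threshold**: for Gaussian first layers and polynomially growing $k$, the condition $mk\ll d^2$ is necessary up to a factor $\log^2d$.

4. **The exact error beyond the threshold**: we determine the limiting error of the best projection among all ranks.

## 2 Problem Setup

Let the representation be $Z\sim\mathcal N(0,I_d)$, and let $a(t)=\max(t,0)$ act entrywise. The prior model is $f(z)=W_2a(W_1z)$, where $W_1\in\mathbb R^{m\times d}$ has rows $w_1,\dots,w_m$ and $W_2\in\mathbb R^{q\times m}$. The projection adaptation model is

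$$\mathbb E[Y\mid Z]=(W_2+\Delta_2)\,a(W_1PZ),\tag{1}$$

where $P$ is an orthogonal projection. A *target of width $k$* is any network

$$g(z)=B\,a(Mz),\qquad M\in\mathbb R^{k\times d},\quad B\in\mathbb R^{q\times k}.\tag{2}$$

We measure its size by $\Lambda=\|B\|_F\|M\|_{op}$. No relation between $g$ and $f$ is assumed.

We allow an intercept throughout. The error of an approximation is therefore the variance of its residual, summed over the outputs.

To isolate the effect of $P$, we also consider a frozen second layer. In that case $q=1$, we write $B=b^T$, and we define

$$\mathcal E(g)=\inf_{c\in\mathbb R}\ \inf_P\ \operatorname{Var}\big[c\,f(PZ)-g(Z)\big].\tag{3}$$

The infimum runs over orthogonal projections of all ranks, and the variance is over $Z$ only. Thus $1-\mathcal E(g)/\operatorname{Var}g$ is the supremum of the squared correlation between $f(PZ)$ and $g(Z)$.

**Notation:** We write $|v|$ for the Euclidean norm, $\sigma_s(A)$ for the $s$-th largest singular value and $A^+$ for the pseudoinverse. The submatrix of $W_1$ with rows in $J$ is $W_J$. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the standard Gaussian measure. The degree-$\ell$ Hermite component of $g$ is $g_\ell$, and $g_{>D}=\sum_{\ell>D}g_\ell$.

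In orthonormal Hermite polynomials, $a=\sum_\ell\alpha_\ell h_\ell$. Here $\alpha_0^2=1/(2\pi)$, $\alpha_1=1/2$, the other odd coefficients vanish, and $\alpha_\ell^2=((\ell-3)!!)^2/(2\pi\,\ell!)$ for even $\ell\ge2$. We put $\tau_D=\sum_{\ell>D}\alpha_\ell^2$. Finally, $U\in\mathbb R^{d\times k}$ has orthonormal columns whose span contains the rows of $M$.

## 3 Constructing Projections by Tilting a Subspace

The obvious candidate is $P=UU^T$, which keeps the directions on which $g$ depends. It offers no control over the projected weights. A neuron that is almost orthogonal to $U$, however, has a short projection, and a small tilt of the subspace changes that projection entirely. The following lemma makes this exact.

**Lemma 3.1.** *(Prescribing projected weights) Let $A\in\mathbb R^{s\times d}$ have rank $s$, let $T\in\mathbb R^{s\times k}$, and suppose that*

$$\delta:=\frac{\|AU\|_{op}+\|T\|_{op}}{\sigma_s(A)}\le\frac14 .$$

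*Then there is $H\in\mathbb R^{d\times k}$, with $U^TH=0$ and $\|H\|_{op}\le2\delta$, such that the orthogonal projection $P$ onto the column space of $U+H$ satisfies $AP=T(U+H)^T$.*

Englert & Lazić (2022) prescribe pre-activations by inverting the first layer. We use the same idea, but the requirement that $P$ be an orthogonal projection makes the equation for $H$ quadratic.

Rows to which the lemma applies exist in any first layer of large stable rank. Put $\rho=m/\|W_1\|_{op}^2$.

**Proposition 3.2.** *Suppose $1/2\le|w_j|\le2$ for all $j$. There are absolute constants $c_0,C_0>0$ such that, for each integer $s$ with $k\le s\le c_0\rho$, some set $J$ of $s$ rows satisfies*

$$\sigma_s(W_J)\ge1/4,\qquad\|W_JU\|_{op}\le C_0\sqrt{s/\rho}.$$

Together these give the following construction.

---

**Algorithm 1** Writing a target into a prior network

---

**Require:** $W_1$, the target $(B,M)$, and $s$

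1. Select $J$ as in Proposition 3.2. Put $A=W_J$ and $A_\perp=A(I-UU^T)$.
2. Fill $T$ with small nonnegative multiples of the rows of $MU$.
3. Starting from $H=0$, iterate $H\leftarrow A_\perp^+\big(T(I+H^TH)-AU\big)$ to its fixed point.
4. **return** the orthogonal projection onto the column space of $U+H$.

---

When $m$ is very large, no small group of neurons can dominate the output, and all neurons must move together. For Gaussian weights, a conditioning argument shows that any shift of moderate operator norm is available, at the price of independent noise.

**Proposition 3.3.** *Let $X\in\mathbb R^{m\times n}$ have independent standard Gaussian entries, and let $k\le\min(m,n/36)$. Fix $S\in\mathbb R^{m\times k}$ with $\|S\|_{op}\le\sqrt n/4$. On an enlarged probability space there are a matrix $O\in\mathbb R^{n\times k}$ with orthonormal columns and a standard Gaussian matrix $N\in\mathbb R^{m\times k}$ such that*

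$$\mathbb P(XO=S+N)\ge1-2e^{-n/128}.$$

## 4 Theoretical Analysis

We use the following conditions.

**Assumption 4.1** (Comparable rows). *$1/2\le|w_j|\le2$ for all $j$.*

**Assumption 4.2** (Gaussian prior). *$f(z)=\sum_{j=1}^m\epsilon_ja(w_j\cdot z)$, where the $w_j\sim\mathcal N(0,I_d)$ and the uniform signs $\epsilon_j$ are all independent.*

**Assumption 4.3** (Regular target). *The rows of $M$ are unit vectors, $|b_i|=k^{-1/2}$ for all $i$, and $\|M\|_{op}\le K$ for a constant $K$.*

Under Assumption 4.1, $\rho$ is within a factor of four of the stable rank of $W_1$. In particular $\rho\le4\min(m,d)$. The scale of the weights in Assumption 4.2 is immaterial because of the scalar in (3). Assumption 4.3 holds for orthonormal rows, and with high probability for $k\le d$ independent uniform directions.

**Theorem 4.1.** *(Universality of the model) There are absolute constants $c_1,C_1>0$ with the following property. Suppose Assumption 4.1 holds and $k\le c_1\rho$. For every $W_2$ and every target of width $k$, there are a rank-$k$ projection $P$ and a matrix $\Delta_2$ such that*

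$$\operatorname{Var}\big[(W_2+\Delta_2)a(W_1PZ)-g(Z)\big]\le C_1\Lambda^2\,\frac k\rho .$$

The theorem is deterministic, so it covers trained weights. For a scalar response, $\Delta_2$ has rank at most one. A good fit of model (1) to a narrow target is therefore not, by itself, evidence that the two tasks are related. The construction uses a second layer of Frobenius norm $\Lambda\sqrt{\rho/k}$, so a bound on that norm would be a substantive addition to the model.

The next result shows that the second-layer update can be replaced by one scalar.

**Theorem 4.2.** *(Frozen second layer) Fix a target of width $k$ and a matrix $W_1$ satisfying Assumption 4.1. Let $W_2=(\epsilon_1,\dots,\epsilon_m)$ consist of independent uniform signs. Then, for an absolute constant $C_2$,*

$$\mathbb E\,\mathcal E(g)\le C_2\Lambda^2\left(\frac{mk}{\rho^2}\right)^{1/3}.$$

Since $\rho\le4d$, this bound deteriorates for very wide priors. Our main result shows that the loss is real.

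**Theorem 4.3.** *(Threshold and limiting error) Suppose Assumption 4.2 holds. Let $d\to\infty$ with $m\le d^{O(1)}$, $k/m\to0$ and $\log k/\log d\to\kappa\in[0,1)$. Consider any deterministic sequence of targets of width $k$ with $\Lambda=O(1)$.*

1. *If $mk/d^2\to0$, or if $\kappa=0$, then $\mathcal E(g)\to0$ in probability.*

2. *Suppose that $mk/(d\log d)^2\to\infty$, that $\kappa>0$, and that $1/\kappa$ is not an odd integer. Let $D$ be the largest even integer below $1+1/\kappa$. If the targets satisfy Assumption 4.3, then*

$$\mathcal E(g)-\|g_{>D}\|^2\to0\quad\text{in probability.}\tag{4}$$

Both exponents have simple interpretations. A projection can rewrite about $d$ neurons, and these add coherently to a signal of size $d$. The other neurons add with random signs to a noise of size $\sqrt{mk}$. This gives the threshold $mk=d^2$. Beyond it, the projection behaves like a linear model with $kd$ parameters. A polynomial of degree $\ell$ in $k$ variables has about $k^\ell$ coefficients, and $k^\ell\ll kd$ means $\ell<1+1/\kappa$. The lower bound in (4) says that no projection, of any rank, improves on these two mechanisms.

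For a target without low-degree components, the transition is total.

**Corollary 1.** *In the setting of Theorem 4.3, let $1/3<\kappa<1$, let $8$ divide $k$, and take*

$$g(z)=\frac1{\sqrt k}\sum_{i=1}^{k/8}\left(|z_{2i-1}|+|z_{2i}|-\frac{|z_{2i-1}+z_{2i}|+|z_{2i-1}-z_{2i}|}{\sqrt2}\right).\tag{5}$$

*Then $\sup_P|\operatorname{Corr}(f(PZ),g(Z))|$ tends in probability to $1$ if $mk/d^2\to0$, and to $0$ if $mk/(d\log d)^2\to\infty$.*

## 5 Numerical Illustration

We evaluate the limit in Theorem 4.3 for two targets. For $k^{-1/2}\sum_{i\le k}a(z_i)$, we have $\|g_\ell\|^2=\alpha_\ell^2$ for $\ell\ge1$. For target (5), we have $\|g_\ell\|^2=2\alpha_\ell^2(1-2^{1-\ell/2})$ for even $\ell\ge2$. Table 1 is computed from these formulas and involves no simulation.

| Regime | $D$ | Sum of ReLUs | Target (5) |
|---|---|---|---|
| $mk\ll d^2$ | – | 0 | 0 |
| $mk\gg(d\log d)^2$, $1/9<\kappa<1/7$ | 8 | 0.005 | 0.235 |
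| $mk\gg(d\log d)^2$, $1/7<\kappa<1/5$ | 6 | 0.008 | 0.341 |
| $mk\gg(d\log d)^2$, $1/5<\kappa<1/3$ | 4 | 0.014 | 0.546 |
| $mk\gg(d\log d)^2$, $1/3<\kappa<1$ | 2 | 0.033 | 1 |

**Table 1:** Limit of the relative error $\mathcal E(g)/\operatorname{Var}g$.

## 6 Discussions

An orthogonal projection can write new features into a two-layer ReLU network. With a trainable second layer, large stable rank is enough for this. With frozen random weights, the ability disappears at $mk\approx d^2$, so a wider prior can be strictly less adaptable.

Our results concern approximation, and they do not say how to find the projection from samples. The constructions use the homogeneity of ReLU and projections of low rank, so the induced update $W_1P-W_1$ need not have low rank. The lower bound covers all ranks. The logarithmic window around $mk=d^2$ and the boundary exponents $\kappa=1/3,1/5,\dots$ remain open.

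# A Appendix

## A.1 Proof of Theorems

**Notations:** We write the rows of $M$ as $\mu_iu_i$, with $\mu_i\ge0$ and $|u_i|=1$. For unit vectors $u,v$ we use

$$\mathbb E\,h_\ell(u\cdot Z)h_n(v\cdot Z)=\mathbf 1_{\ell=n}(u\cdot v)^\ell.$$

Constants hidden by $\lesssim$ never depend on $d$, $m$, $k$ or $P$. We rely on the following published results.

- **(T1)** A matrix $A$ with unit rows contains at least $c\|A\|_F^2/\|A\|_{op}^2$ linearly independent rows that form a matrix of condition number at most $\sqrt3$, where $c>0$ is absolute (Bourgain–Tzafriri; Tropp, 2009, Theorem 1.2).

- **(T2)** If $\sum v_jv_j^T\preceq I$ and $|v_j|^2\le\delta$ for all $j$, then for every $r\ge1$ the indices split into $r$ classes, each with $\|\sum v_jv_j^T\|_{op}^{1/2}\le r^{-1/2}+\delta^{1/2}$ (Marcus et al., 2015, Corollary 1.5). The result is stated there for $\sum v_jv_j^T=I$, and adding short vectors gives this form.

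- **(T3)** Independent positive semidefinite $k\times k$ matrices satisfy $\mathbb E\|\sum T_j\|_{op}\lesssim\|\sum\mathbb ET_j\|_{op}+\log(2k)\,\mathbb E\max_j\|T_j\|_{op}$ (Tropp, 2016).

- **(T4)** A Lipschitz function $F$ of a standard Gaussian vector satisfies $\operatorname{Var}F\le\mathbb E|\nabla F|^2$ (Poincaré) and $\mathbb Ee^{\lambda(F-\mathbb EF)}\le\mathbb Ee^{\pi^2\lambda^2|\nabla F|^2/8}$ (Maurey–Pisier; Pisier, 1986).

We also use Gaussian hypercontractivity, concentration on the sphere, and the standard tail bounds for chi-square variables and singular values of Gaussian matrices.

### A.1.1 Lemma 3.1

We have $\sigma_s(A_\perp)\ge\sigma_s(A)-\|AU\|_{op}\ge\frac34\sigma_s(A)$. Consider the map

$$H\mapsto A_\perp^+\big(T(I+H^TH)-AU\big)$$

on the set $\{H:U^TH=0,\ \|H\|_{op}\le2\delta\}$. Its values have columns orthogonal to $U$. Since $\|H\|_{op}\le1/2$, they have norm at most $\frac43\cdot\frac54\delta\le2\delta$, and the Lipschitz constant of the map is at most $\frac43\delta\le\frac13$. It therefore has a fixed point.

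At the fixed point,

$$A(U+H)=AU+A_\perp H=T(I+H^TH).$$

Since $P=(U+H)(I+H^TH)^{-1}(U+H)^T$, this gives $AP=T(U+H)^T$. ∎

### A.1.2 Proposition 3.2

After its rows are normalized, $W_1$ has stable rank at least $\rho/4$. By (T1), there is a set $J_0$ of $n\gtrsim\rho$ rows whose normalized matrix has singular values in $[3^{-1/2},3^{1/2}]$. The $n$ singular values of $W_{J_0}$ therefore lie in $[1/4,4]$.

The vectors $v_j=U^Tw_j/4$, $j\in J_0$, satisfy $\sum v_jv_j^T\preceq I_k$. Taking traces, at least $n/2$ of them have $|v_j|^2\le2k/n$. Choose $c_0$ so that $s\le n/2$, and apply (T2) to these vectors with $r=\lfloor n/(2s)\rfloor\ge n/(4s)$.

The largest class has at least $s$ elements. Let $J$ consist of $s$ of them. Then $\sigma_s(W_J)\ge1/4$ and

$$\|W_JU\|_{op}\le4\big(2\sqrt{s/n}+\sqrt{2k/n}\big)\lesssim\sqrt{s/\rho}.\qquad∎$$

### A.1.3 Proposition 3.3

Choose $Q\in\mathbb R^{m\times k}$ with orthonormal columns and $QQ^TS=S$. Put $R=Q^TX$ and $Y=Q^TS+N_0$, where $N_0$ is an independent standard Gaussian $k\times k$ matrix. With probability at least $1-2e^{-n/128}$,

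$$\|Y\|_{op}\le\tfrac14\sqrt n+2\sqrt k+\tfrac18\sqrt n\le\sqrt n-\sqrt k-\tfrac18\sqrt n\le\sigma_k(R).$$

On this event, let $O'$ consist of $k$ orthonormal vectors in $\ker R$, chosen as a function of $R$, and set

$$O=R^+Y+O'\big(I-Y^T(RR^T)^{-1}Y\big)^{1/2}.$$

Then $O^TO=I$ and $RO=Y$. Off the event, let $O$ be a fixed matrix with orthonormal columns.

Define $N=QN_0+(I-QQ^T)XO$. The pair $(O,N_0)$ is independent of $(I-QQ^T)X$, so $N$ is standard Gaussian. On the event above,

$$XO=QY+(I-QQ^T)XO=S+N.\qquad∎$$

### A.1.4 Lemma A.1.4

1. *If $F(z)=\sum_ib_i\mu_i\psi_i(u_i\cdot z)$ and $\ell\ge1$, then $\|F_\ell\|^2\le\|M\|_{op}^2\sum_ib_i^2\langle\psi_i,h_\ell\rangle^2$. In particular, $\operatorname{Var}g\le\Lambda^2$ and $\|g_{>D}\|^2\le\Lambda^2\tau_D$.*

2. *If $U^TH=0$, then $\operatorname{Var}\big[Ba(MU(U+H)^TZ)-g(Z)\big]\le2\Lambda^2\|H\|_{op}^2$.*

**Proof:** Let $G$ be the Gram matrix of the $u_i$, and put $y_i=b_i\langle\psi_i,h_\ell\rangle$. With $\circ$ denoting the entrywise product,

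$$\|F_\ell\|^2=y^T\big(MM^T\circ G^{\circ(\ell-1)}\big)y.$$

The matrix $G^{\circ(\ell-1)}$ is positive semidefinite with unit diagonal. By the Schur product theorem, $MM^T\circ G^{\circ(\ell-1)}\preceq\|M\|_{op}^2I$. This proves the first claim.

For the second, it suffices to treat one row $b^T$ of $B$. We have $MU(U+H)^TZ=MZ+MUH^TZ$, and $H^TZ$ is independent of $U^TZ$. Given $U^TZ$, the residual has variance at most $|b|^2\|M\|_{op}^2\|H\|_{op}^2$ by (T4).

Its conditional mean is $\sum_ib_i\mu_i\psi_i(u_i\cdot Z)$, where

$$\psi_i(t)=\mathbb E\,a(t+u_i^TUH^TZ)-a(t).$$

Since $|\psi_i|\le\|H\|_{op}$, the first claim bounds the variance of this mean by the same quantity. ∎

### A.1.5 Lemma A.1.5

*Suppose Assumption 4.2 holds, $\Lambda=O(1)$, $m\ge d$, and $2\le k\le d^{1-\gamma}$ for a fixed $\gamma>0$. Fix an even $D\ge2$. Put $\omega=k^{(D-2)/2}$ if Assumption 4.3 holds, and $\omega=k^{(D-1)/2}$ otherwise. If $k\omega^2=o(d)$ and $k\omega^3=o(m)$, then $\mathcal E(g)\le\|g_{>D}\|^2+o_{\mathbb P}(1)$.*

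**Proof:** We move each neuron along a vector field, as in the transport maps of Ji et al. (2020), and realize the motion by Proposition 3.3. Write $g(z)=\bar g(U^Tz)$ and regard the $u_i$ as vectors in $\mathbb R^k$. Fix $\theta\in(0,\pi/2)$ and $\lambda\ge1$. Constants may depend on $D$, $\theta$ and $\lambda$.

*Step 1: a homogeneous approximant.* For $x\in\mathbb R^k$, put $\hat x=\sqrt k\,x/|x|$. Let $p$ be the best approximation to $a$ by polynomials of degree at most $D$, in $L^2$ of the law of $\hat x_1$ for Gaussian $x$. Since $a(t)-t/2$ is even,

$$p(t)=p_0+\sum_{\ell\in\mathcal L}p_\ell t^\ell,\qquad\mathcal L=\{1,2,4,\dots,D\}.$$

The moment matrices of $\hat x_1$ are positive definite for every $k\ge2$ and converge to the Gaussian one. Hence the $p_\ell$ are bounded uniformly in $k$. Define

$$\tilde g(x)=\frac{|x|}{\sqrt k}\sum_ib_i\mu_i\,p(u_i\cdot\hat x).$$

On a sphere, projection onto polynomials of degree at most $D$ commutes with orthogonal maps. It therefore sends $a(u\cdot\hat x)$ to $p(u\cdot\hat x)$. Thus, on every centered sphere, $\tilde g$ is the best such approximation to $\bar g$. Comparison with the Hermite truncation gives

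$$\|\bar g-\tilde g\|\le\|g_{>D}\|.\tag{6}$$

*Step 2: the vector field.* Let $\xi,\nu\sim\mathcal N(0,I_k)$ be independent, and put $\zeta=\xi\cos\theta+\nu\sin\theta$. Since $a'=\sum_{\ell\ge1}\sqrt\ell\,\alpha_\ell h_{\ell-1}$, every unit vector $u$ satisfies

$$\mathbb E\big[h_{\ell-1}(u\cdot\xi)\,a'(\zeta\cdot x)\big]=\sqrt\ell\,\alpha_\ell\left(\cos\theta\,\frac{u\cdot x}{|x|}\right)^{\ell-1}.$$

Define

$$\chi=\sum_{\ell\in\mathcal L}\frac{p_\ell\,k^{(\ell-1)/2}}{\sqrt\ell\,\alpha_\ell\cos^{\ell-1}\theta}\,h_{\ell-1},\qquad\beta=\frac{p_0\sum_ib_i\mu_i}{\sqrt{2k}\,\alpha_2\cos\theta},$$

$$\Phi(\xi)=\beta\xi+\sum_ib_i\mu_i\,\chi(u_i\cdot\xi)\,u_i .$$

The preceding identity gives

$$\mathbb E\big[a'(\zeta\cdot x)\,\Phi(\xi)\cdot x\big]=\tilde g(x).\tag{7}$$

We claim that $\|y\cdot\Phi\|\lesssim\omega$ for all unit vectors $y$. We have $|\beta|\lesssim1$, $\|\chi\|\lesssim k^{(D-1)/2}$ and $\sum_i|b_i\mu_i\,u_i\cdot y|\le\Lambda$, which settles the general case.

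Under Assumption 4.3, the sum $\sum_ib_i(u_i\cdot y)\chi(u_i\cdot\xi)$ has bounded mean, because $\mathbb E\chi=p_1/\alpha_1$. Its variance is at most $K^4\|\chi\|^2/k\lesssim k^{D-2}$ by Lemma A.1.4. This proves the claim.

By hypercontractivity, for every fixed $s\ge1$,

$$\big(\mathbb E|y\cdot\Phi|^s\big)^{1/s}\lesssim\omega,\qquad\big(\mathbb E|\Phi|^{2s}\big)^{1/s}\lesssim k\omega^2.\tag{8}$$

*Step 3: the projection.* Put $\eta=\lambda\sqrt{k/m}$, so that $\eta^2\omega^2\le\eta^2\omega^3\to0$. Let $\xi_j=U^Tw_j$, and let $S$ have rows $\epsilon_j\eta\,\Phi(\xi_j)/\sin\theta$. By (T3) and (8) with $s>1/\gamma$,

$$\mathbb E\|S\|_{op}^2\lesssim\eta^2\omega^2\big(m+m^{1/s}k\log(2k)\big)\lesssim k\omega^2=o(d).$$

Complete $U$ to an orthogonal matrix $[U,U_\perp]$. Conditionally on $(\xi_j,\epsilon_j)_j$, apply Proposition 3.3 to $X=W_1U_\perp$. If $S$ is too large for the proposition, take $O$ fixed and $N$ independent Gaussian instead. In either case the rows $\nu_j$ of $N$ are standard Gaussian and independent of $(\xi_j,\epsilon_j)_j$.

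The matrix $V=U\cos\theta+U_\perp O\sin\theta$ has orthonormal columns. With probability tending to one, for all $j$,

$$V^Tw_j=v_j:=\xi_j\cos\theta+\nu_j\sin\theta+\epsilon_j\eta\,\Phi(\xi_j).$$

On that event, $(m\eta)^{-1}f(VV^Tz)=\widehat F(V^Tz)$, where

$$\widehat F(x)=\frac1{m\eta}\sum_j\epsilon_j\,a(v_j\cdot x).$$

The pairs $(\epsilon_j,v_j)$ are independent and identically distributed. With $F=\mathbb E\widehat F$,

$$\mathbb E\|\widehat F-F\|^2\le\frac{k+\eta^2\,\mathbb E|\Phi|^2}{m\eta^2}=\frac{1+o(1)}{\lambda^2}.\tag{9}$$

*Step 4: the nonlinear remainder.* Put $G_t(x)=\mathbb E\,a\big((\zeta+t\Phi(\xi))\cdot x\big)$. Then $F=(G_\eta-G_{-\eta})/(2\eta)$, and $\partial_tG_t|_{t=0}=\tilde g$ by (7).

Let $\Psi$ be the standard normal distribution function, let $e=x/|x|$, and put $\phi_t=\xi\cos\theta+t\Phi(\xi)$. Integrating out $\nu$ shows that $G_t(x)$ is smooth in $(t,x)$ for $x\ne0$, and that for unit $y$,

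$$y\cdot\nabla G_t(x)=\mathbb E\left[(\phi_t\cdot y)\,\Psi\Big(\frac{\phi_t\cdot e}{\sin\theta}\Big)+(e\cdot y)\sin\theta\;\Psi'\Big(\frac{\phi_t\cdot e}{\sin\theta}\Big)\right].$$

All derivatives of $\Psi$ are bounded. For $|t|\le\eta$, the third $t$-derivative of this expression is therefore at most a constant times

$$\mathbb E\Big[|\Phi\cdot y|\,|\Phi\cdot e|^2+\big(1+|\xi\cdot y|+\eta|\Phi\cdot y|\big)|\Phi\cdot e|^3\Big]\lesssim\omega^3,$$

where we used (8) and Hölder's inequality. Taylor's theorem gives $|\nabla(F-\tilde g)|\lesssim\eta^2\omega^3\to0$, uniformly in $x\ne0$. By (T4), $\operatorname{Var}(F-\tilde g)\to0$.

*Step 5: conclusion.* The vectors $V^TZ$ and $U^TZ$ are standard Gaussian with cross-covariance $\cos\theta\,I$. Hence

$$\mathbb E_Z\big(\bar g(V^TZ)-g(Z)\big)^2=2\sum_\ell(1-\cos^\ell\theta)\|g_\ell\|^2\le\theta^2\,\mathbb E|\nabla g|^2\le\theta^2\Lambda^2.$$

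Combining this with (6) and Step 4, with probability tending to one,

$$\sqrt{\mathcal E(g)}\le\|\widehat F-F\|+\|g_{>D}\|+\theta\Lambda+o(1).$$

Apply Markov's inequality to (9). Since $\theta$ can be taken arbitrarily small and $\lambda$ arbitrarily large, the lemma follows. ∎

### A.1.6 Lemma A.1.6

*In the setting of Theorem 4.3(2), put $r_0=k/\log d$. With probability tending to one, every projection $P$ of rank $r\ge r_0$ satisfies $\operatorname{Var}f(PZ)\gtrsim mr$.*

**Proof:** We first reduce to a finite set. Covering the $d\times r$ matrices with orthonormal columns shows that the rank-$r$ projections have a $1/(md)$-net in operator norm of size $\exp(O(rd\log d))$. With probability tending to one, $\max_j|w_j|\le2\sqrt d$. On that event, the net point $P'$ nearest to $P$ satisfies

$$\|f\circ P-f\circ P'\|\le\sum_j|(P-P')w_j|\le2.\tag{10}$$

Now fix $P$. Put $v_j=Pw_j$ and $e_j=v_j/|v_j|$. Since $0<\kappa<1$ and eventually $m\ge d^2/k$, there is $\gamma>0$ such that $r_0\ge d^{3\gamma}$ and $m\ge d^{1+3\gamma}$ for large $d$. Let $t=d^{-\gamma}$. Call $j$ *isolated* if $|e_i\cdot e_j|\le t$ for all $i\ne j$.

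Given $e_1,\dots,e_{j-1}$, the probability that $|e_i\cdot e_j|>t$ for some $i<j$ is at most $2me^{-rt^2/2}\le e^{-rt^2/4}$. So this happens for $m/8$ or more indices with probability at most $2^me^{-mrt^2/32}$. The same holds with the order of the indices reversed.

Similarly, $m/4$ or more indices have $|v_j|^2<r/2$ with probability at most $2^me^{-mr/64}$. Also, $\sum_j|v_j|^2>2mr$ has probability at most $e^{-mr/8}$.

These events have total probability $\exp(-\Omega(mrt^2))$. Outside them, the set $I$ of isolated indices with $|v_j|^2\ge r/2$ has at least $m/2$ elements. Hence $\Sigma:=\sum_{j\in I}|v_j|^2\ge mr/4$.

Fix an even $L$ with $mt^L\to0$, which is possible because $m\le d^{O(1)}$. Consider the centered test function

$$\psi(z)=\sum_{j\in I}\epsilon_j|v_j|\,h_L(e_j\cdot z).$$

In both $\|\psi\|^2$ and $\langle f\circ P,\psi\rangle/\alpha_L$, the diagonal terms sum to $\Sigma$. By isolation, the other terms have total absolute value at most

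$$t^L\Big(\sum_j|v_j|\Big)^2\le2m^2r\,t^L=o(mr).$$

By Cauchy–Schwarz, $\operatorname{Var}f(PZ)\ge\alpha_L^2mr/5$ for large $d$.

Since $mrt^2\ge rd^{1+\gamma}$, a union bound covers the nets of all ranks $r\ge r_0$. Inequality (10) extends the conclusion to all $P$. ∎

### A.1.7 Lemma A.1.7

*In the setting of Theorem 4.3(2), fix an even $\ell\ge4$. With probability tending to one, every projection $P$ of rank $r\ge r_0$ satisfies*

$$\frac{|\langle f\circ P,g_\ell\rangle|}{\sqrt{mr}}\lesssim\sqrt{\frac{d\log d}{r^{\ell-1}}}+\frac{d\log d}{\sqrt{mk}} .$$

**Proof:** Fix $P$. For $v\ne0$, put $e=v/|v|$ and $\Theta(v)=|v|\sum_ib_i(u_i\cdot e)^\ell$. Then

$$\langle f\circ P,g_\ell\rangle=\alpha_\ell^2\sum_j\epsilon_j\Theta(Pw_j).$$

Let $y=\sum_ib_i(u_i\cdot e)^{\ell-1}u_i$. We have $\nabla\Theta=\ell y-(\ell-1)(y\cdot e)e$, so $|\nabla\Theta|\le\ell|y|$. With $p=2\ell-2$ and $R(e)=(\sum_i|u_i\cdot e|^p)^{1/p}$, this gives

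$$|\nabla\Theta(v)|^2\le\ell^2K^2k^{-1}R(e)^p.\tag{11}$$

Take $v\sim\mathcal N(0,P)$, so that $e$ is uniform on the unit sphere of an $r$-dimensional space. Every fixed moment norm of $u_i\cdot e$ is $O(r^{-1/2})$. Hence

$$(\mathbb ER^{2p})^{1/2}\lesssim kr^{1-\ell},\qquad r\,(\mathbb ER)^p\lesssim kr^{2-\ell}\lesssim1.$$

The function $R$ is $K$-Lipschitz and bounded by $K$. In particular $R^p\lesssim(\mathbb ER)^p+(R-\mathbb ER)^2$. Concentration on the sphere now gives a constant $c_2>0$ with $\mathbb E\exp(2c_2rR^p)\lesssim1$. For $0\le\vartheta\le c_2r$, Cauchy–Schwarz yields

$$\mathbb E\exp(\vartheta R^p)\le1+\vartheta\,\mathbb E\big[R^p\exp(\vartheta R^p)\big]\le\exp\big(C\vartheta kr^{1-\ell}\big).$$

By (T4) and (11), there is a constant $c_3>0$ such that

$$\mathbb E\exp\big(\lambda(\Theta-\mathbb E\Theta)\big)\le\exp\big(C'\lambda^2r^{1-\ell}\big)\qquad\text{for }|\lambda|\le c_3\sqrt{kr}.$$

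Condition on the signs and apply Chernoff's bound. With probability at least $1-2\exp(-x)$,

$$\Big|\sum_j\epsilon_j\big(\Theta(Pw_j)-\mathbb E\Theta\big)\Big|\lesssim\sqrt{mr^{1-\ell}x}+\frac x{\sqrt{kr}} .$$

Take $x$ to be a large multiple of $rd\log d$, and use a union bound over the nets of Lemma A.1.6. After division by $\sqrt{mr}$, the right side gives the two terms in the statement.

It remains to restore the mean. We have $|\mathbb E\Theta|\lesssim\sqrt{kr}\,r^{-\ell/2}$. With probability tending to one, $|\sum_j\epsilon_j|\le\sqrt{m\log d}$, and this event does not depend on $P$. The mean thus contributes $O(\sqrt{k\log d/r^\ell})$ after normalization, which the first term absorbs. The net error from (10) is absorbed by the second term. ∎

### A.1.8 Theorem 4.1

We may assume $M\ne0$. Apply Proposition 3.2 with $s=k$. Put $\lambda=\sqrt{k/\rho}/\|M\|_{op}$ and $T=\lambda MU$. If $c_1$ is small enough, Lemma 3.1 applies to $A=W_J$ and gives

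$$W_JP=\lambda MU(U+H)^T,\qquad\|H\|_{op}\lesssim\sqrt{k/\rho}.$$

Choose $\Delta_2$ so that $W_2+\Delta_2$ equals $B/\lambda$ on the columns in $J$ and vanishes elsewhere. By homogeneity, the adapted network is $Ba(MU(U+H)^Tz)$. Lemma A.1.4(2) completes the proof. ∎

### A.1.9 Theorem 4.2

By homogeneity, assume $|b|=\|M\|_{op}=1$. Put $\delta=(mk/\rho^2)^{1/6}$. Since $\mathcal E(g)\le1$, we may assume that $\delta$ is below a small absolute constant.

From $\rho\le4m$ we get $\delta^2\rho\ge k\delta^{-4}/4$. Thus $s=\lceil\delta^2\rho\rceil$ satisfies $8k\le s\le2\delta^2\rho\le c_0\rho$. Choose $J$ by Proposition 3.2, without reference to the signs.

By Chebyshev's inequality, each sign occurs at least $s/4$ times in $J$, except with probability at most $4/s\le16\delta^4$. The exceptional event contributes at most $16\delta^4$ to the expectation.

Otherwise, put $n_i=\lceil sb_i^2/8\rceil$, so that $\sum_in_i\le s/4$. For the indices with $b_i\ne0$, choose disjoint sets $J_i\subset J$ of size $n_i$ on which $\epsilon_j=\operatorname{sign}b_i$. For $j\in J_i$, let row $j$ of $T$ be

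$$\delta\sqrt s\,\frac{|b_i|}{n_i}\,\mu_iu_i^TU,$$

and let the remaining rows be zero. Since $sb_i^2/n_i\le8$, we have $\|T\|_{op}^2\le8\delta^2$. Lemma 3.1 gives $\|H\|_{op}\lesssim\delta$ and

$$\sum_{j\in J}\epsilon_ja(w_j\cdot Pz)=\delta\sqrt s\;b^Ta\big(MU(U+H)^Tz\big).$$

Take $c=1/(\delta\sqrt s)$. By Lemma A.1.4(2), the neurons in $J$ approximate $g$ with error $O(\delta^2)$.

The projection depends only on the signs in $J$. Averaging over the other signs,

$$c^2\,\mathbb E\Big(\sum_{j\notin J}\epsilon_ja(w_j\cdot PZ)\Big)^2\le c^2\|W_1P\|_F^2\le\frac1{\delta^4\rho}\cdot\frac{km}\rho=\delta^2 .$$

Adding the contributions gives $\mathbb E\,\mathcal E(g)\lesssim\delta^2$. ∎

### A.1.10 Theorem 4.3

*Part 1.* With probability tending to one, $W_1/\sqrt d$ satisfies Assumption 4.1 and $\|W_1\|_{op}\le2(\sqrt m+\sqrt d)$. The rescaled matrix then has $\rho\ge\min(m,d)/16$, so

$$mk/\rho^2\lesssim k/m+mk/d^2.$$

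If $mk/d^2\to0$, the claim follows from Theorem 4.2, applied conditionally on $W_1$.

Suppose $\kappa=0$. The preceding argument covers the values of $d$ with $m\le d^{3/2}$. For the others, Lemma A.1.5 applies with every fixed even $D$, after adding a zero neuron if $k=1$. It gives $\mathcal E(g)\le\Lambda^2\tau_D+o_{\mathbb P}(1)$, and $\tau_D\to0$ as $D\to\infty$.

*Part 2, upper bound.* Here $D\ge2$, $\kappa(D-1)<1$, and eventually $m\ge d^2/k\ge d$. With $\omega=k^{(D-2)/2}$, we have $k\omega^2=k^{D-1}=o(d)$. Moreover,

$$k\omega^3=(k^{D-1})^{3/2}k^{-1/2}=o\big(d^{3/2}k^{-1/2}\big)=o(d^2/k)=o(m).$$

Lemma A.1.5 gives $\mathcal E(g)\le\|g_{>D}\|^2+o_{\mathbb P}(1)$.

*Part 2, lower bound for rank $r<r_0$.* Conditional expectation given $PZ$ preserves Hermite degrees. For $\ell\ge2$,

$$\big\|\mathbb E[g_\ell\mid PZ]\big\|^2=\alpha_\ell^2\sum_{i,j}b_ib_j(u_i^TPu_j)^\ell\le\frac{\alpha_\ell^2}k\|MPM^T\|_F^2\le\frac{\alpha_\ell^2K^4r}k .$$

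Every function of $PZ$ therefore has error at least $\|g_{>D}\|^2-K^4/\log d$.

*Part 2, lower bound for rank $r\ge r_0$.* The optimal scalar satisfies $c^2\le\operatorname{Var}g/\operatorname{Var}f(PZ)$. By Lemma A.1.6, $|c|\lesssim(mr)^{-1/2}$.

Fix $L>D$. The odd components of $g$ above degree one vanish, and every even $\ell>D$ satisfies $\kappa(\ell-1)>1$. Both terms in Lemma A.1.7 thus tend to zero, uniformly in $r\ge r_0$. With probability tending to one, simultaneously for all such $P$,

$$\operatorname{Var}[cf(PZ)-g(Z)]\ge\sum_{D<\ell\le L}\Big(\|g_\ell\|^2-2|c|\,|\langle f\circ P,g_\ell\rangle|\Big)\ge\|g_{>D}\|^2-\Lambda^2\tau_L-o(1).$$

Since $L$ is arbitrary, (4) follows. ∎

### A.1.11 Corollary 1

Write each absolute value as $|t|=a(t)+a(-t)$. Target (5) then has width $k$ and satisfies Assumption 4.3 with $K=2$. Its variance is a positive constant independent of $k$.

The target is even and has mean zero. Its quadratic component also vanishes, because in each plane it is the difference of the sums over two orthonormal bases, and both bases have $\sum uu^T=I_2$. Hence $\|g_{>2}\|^2=\operatorname{Var}g$.

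For $1/3<\kappa<1$ we have $D=2$. The two parts of Theorem 4.3 show that $1-\mathcal E(g)/\operatorname{Var}g$ tends in probability to $1$ and to $0$, respectively. ∎
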